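\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\VV}{\mathbb V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\W}{\mathcal W_2}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\low}{\underline\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Gap}{Gap}

\title{Embedding Dimension and Sample Complexity\\ for Mean Field Control with Common Noise on the Torus}
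\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population-dependent control takes a probability measure as input, but it is only evaluated on the measures that the common noise produces. We quantify how few these are. We consider mean field control on the $d$-dimensional torus, with Lipschitz data, bounded Lipschitz controls, constant positive volatilities, and an initial density bounded above and away from zero. Under any such control, the population is on average within Wasserstein distance $O(n^{-1-3/d})$ of a deterministic set of $2^n$ measures. This has two consequences for questions of Dayan{\i}kl{\i}, Lauri\`ere and Zhang. First, a problem-dependent embedding of the distribution in $\RR^m$ loses only $O(m^{-1-3/d})$, if the Lipschitz bound on the control is enlarged by a constant factor. Moments or histograms fixed in advance can lose order $m^{-3/d}$. Second, for $d\ge3$, training over all such controls on $M$ populations of $N$ agents has error $O(N^{-1/d}+(\log M)^{-1-3/d})$. For $d\ge3$ the three upper bounds are sharp up to constants: the embedding bound when the action dimension is unrestricted, and the training bound for the worst empirical minimizer. Constants depend on $d$.
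\end{abstract}

\section{Introduction}

Mean field control (MFC) describes a planner who steers a very large population of identical agents \cite{CD}. A direct way to solve such a problem is to parameterize the feedback control, simulate a finite population, and minimize the simulated cost \cite{CL}. If the agents share a common noise, their distribution is random, and in general the control must take it as an input.

Dayan{\i}kl{\i}, Lauri\`ere and Zhang \cite{DLZ} pass the distribution through an embedding with values in $\RR^m$, built from moments, a histogram or the particle positions. Their experiments use $m=5$. The rationale is that a control trained by forward simulation needs to perform well only on the distributions that actually occur. They leave two questions open. How much is lost by seeing only $m$ numbers? How many populations $M$, of how many agents $N$, are needed for training? Covering the whole space of measures gives discouraging answers, because describing a measure in dimension $d$ to Wasserstein accuracy $\eps$ takes at least of order $\eps^{-d}$ bits.

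We show that the distributions that occur take only $O(\eps^{-d/(d+3)})$ bits. The exponent is below one in every dimension. We work on the torus, with Lipschitz data, bounded Lipschitz controls, constant positive volatilities, and an initial density bounded above and away from zero. No convexity, monotonicity or low-dimensional structure is assumed. There are three main results.
\begin{enumerate}
\item For each control, $2^n$ measures approximate the population with mean error $O(n^{-1-3/d})$. This is sharp for $d\ge3$ (Theorem~\ref{thm:dict}).
\item An embedding adapted to the problem loses $O(m^{-1-3/d})$, at the price of a constant factor in the Lipschitz bound. For $d\ge3$ and unrestricted action dimension, no Lipschitz embedding does better in the worst case (Theorem~\ref{thm:gap}). So $O(\eps^{-d/(d+3)})$ adapted features suffice, whereas linear statistics fixed in advance can require order $\eps^{-d/3}$ (Proposition~\ref{prop:linear}).
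\item For $d\ge3$, every minimizer of the simulated cost is $\eps$-optimal in expectation once $N\gtrsim\eps^{-d}$ and $\log M\gtrsim\eps^{-d/(d+3)}$. In one fixed problem both conditions are necessary (Theorem~\ref{thm:train}).
\end{enumerate}

The exponent comes from a balance of two effects. Frequencies up to $K$ can be updated with about $K^d$ bits, and higher frequencies are damped in time $\tau=K^{-2}$. Over such a window, the effect of the noise on the shape of the population can be described with $n$ bits to accuracy $\tau^{3/2}/n$. Taking $n=K^d$ gives $n^{-1-3/d}$.

Section~\ref{sec:back} sets up the problem. Section~\ref{sec:main} states the results and proves the basic estimate. Section~\ref{sec:method} builds the embedding and analyzes training, and Section~\ref{sec:ex} gives the lower bounds. Sections~\ref{sec:concl} and~\ref{sec:rel} discuss limitations and earlier work.

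\section{Background}\label{sec:back}

The state space is $\TT^d=\RR^d/\ZZ^d$ and the action space is $\RR^k$. Let $\cP$ be the set of probability measures on $\TT^d$, with the Wasserstein distance $\W$. We write $\W(\mu,S)=\inf_{\nu\in S}\W(\mu,\nu)$, identify measures with their densities, and denote translation by $w$ by $\sT_w$. The norm $|\cdot|$ is Euclidean, and product spaces carry the sum of the distances.

Fix $T,\sigma,\sigma_0>0$, $L\ge2$ and $V\ge1$. Let $\VV_V$ be the set of $V$-Lipschitz controls $v:[0,T]\times\TT^d\times\cP\to\RR^k$ with $|v|\le V$. Let $W$ and $W^0$ be independent $d$-dimensional Brownian motions, independent of the initial state.

\medskip\noindent\textbf{Problem 1 (MFC with common noise)} \textit{Minimize over $v\in\VV_V$
\[
J(v)=\E\Big[\int_0^Tf(t,X_t,A_t,\mu^v_t)\,dt+g(X_T,\mu^v_T)\Big],
\]
where $A_t=v(t,X_t,\mu_t^v)$, $\mu^v_t=\mathrm{Law}(X_t\mid W^0)$, $X_0\sim\mu_0$, and
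\[
dX_t=b(t,X_t,A_t,\mu^v_t)\,dt+\sigma\,dW_t+\sigma_0\,dW^0_t .
\]}

\noindent\textbf{Standing assumption.} The functions $b,f,g$ are $L$-Lipschitz. At the zero action they are bounded by $L$. The initial density satisfies $L^{-1}\le\mu_0\le L$.

\medskip
A \emph{problem} is a tuple $(k,\mu_0,b,f,g)$ with these properties. Unless stated otherwise, constants such as $c,C>0$ depend only on $d,T,\sigma,\sigma_0,L,V$, and not on $k$.

For $\rho$ of mean zero, let $\|\rho\|^2=\sum_{\kappa\in\ZZ^d\setminus\{0\}}|\hat\rho(\kappa)|^2/|2\pi\kappa|^2$. This is the Hilbert norm of $\dot H^{-1}$. We use four known facts.
\begin{itemize}
\item If $\mu,\nu\in\cP$ have densities in $[\lambda^{-1},\lambda]$, then \cite{Peyre}
\begin{equation}\label{eq:peyre}
\lambda^{-1/2}\|\mu-\nu\|\le\W(\mu,\nu)\le2\lambda^{1/2}\|\mu-\nu\|.
\end{equation}
\item The empirical measure of $N$ independent samples from such a $\mu$ is at mean $\W$-distance at most $C(d,\lambda)\,r_N$ from $\mu$ \cite{Divol}. Here $r_N=N^{-1/2}$ if $d=1$, $r_N=(\log(2N)/N)^{1/2}$ if $d=2$, and $r_N=N^{-1/d}$ if $d\ge3$.
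\item Any $2^n$ points of a Hilbert space embed in $\RR^m$ with distortion at most $2$, if $m\ge Cn$ with $C$ universal \cite{JL}.
\item A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant (Kirszbraun's theorem).
\end{itemize}
Throughout, we set
\[
\alpha=1+\frac3d,\qquad \low(n)=n^{-\alpha}\ell(n)^{-3/2},\qquad
\ell(n)=\begin{cases}1&d\ge3,\\ \log(2+n)&d=2,\\ n&d=1.\end{cases}
\]
Lower bounds are expressed with $\low(n)$, which equals $n^{-\alpha}$ when $d\ge3$.

\section{Compression of the conditional distribution}\label{sec:main}

\subsection{Approximation by a finite set}

\begin{theorem}\label{thm:dict}
Let $n\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For every problem and every $v\in\VV_V$, there is a set $S$ of at most $2^n$ probability densities with values in $[C^{-1},C]$ such that
\[
\sup_{t\le T}\E\,\W(\mu_t^v,S)\le Cn^{-\alpha}.
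\]
\item[(ii)] There are a problem and $v\in\VV_1$ such that $\E\,\W(\mu_t^v,S)\ge c\,\low(n)$ for all $t\in[T/2,T]$ and all $S\subset\cP$ with $|S|\le2^n$.
\end{enumerate}
\end{theorem}

Part (i) rests on two propositions, proved in Appendix~\ref{app:A}. Fix $v$ and let $\beta(t,x,\mu)=b(t,x,v(t,x,\mu),\mu)$. This drift is bounded and $\Lambda$-Lipschitz, with $\Lambda=L(1+V)$. Given $0\le s<s+\tau\le T$, $\mu\in\cP$, and a bounded measurable path $\omega:[0,\tau]\to\RR^d$, solve
\begin{equation}\label{eq:Y}
dY_r=\beta(s+r,Y_r+\omega_r,\sT_{\omega_r}\nu_r)\,dr+\sigma\,dW_r,\qquad \nu_r=\mathrm{Law}(Y_r),\quad\nu_0=\mu,
\end{equation}
and put $\Gamma(\mu,\omega)=\nu_\tau$. Conditioning on $W^0$ gives
\begin{equation}\label{eq:flow}
\mu^v_{s+\tau}=\sT_{\omega_\tau}\Gamma(\mu^v_s,\omega)\qquad\text{for }\omega_r=\sigma_0(W^0_{s+r}-W^0_s).
\end{equation}
Let $\cD_t$ be the set of probability densities between $L^{-1}e^{-d\Lambda t}$ and $Le^{d\Lambda t}$. It is a compact convex subset of the affine Hilbert space $1+\dot H^{-1}$.

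\begin{proposition}\label{prop:pde}
If $\mu,\mu'\in\cD_s$, then $\Gamma(\mu,\omega)\in\cD_{s+\tau}$, and
\begin{align}
\|\Gamma(\mu,\omega)-\Gamma(\mu',\omega')\|&\le C\big(\|\mu-\mu'\|+\|\omega-\omega'\|_{L^1}\big),\label{eq:lip}\\
\|\Gamma(\mu,\omega)-\Gamma(\mu',\omega)\|_{L^2}&\le C\tau^{-1/2}\|\mu-\mu'\|.\label{eq:smooth}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:bm}
Let $B$ be a $d$-dimensional Brownian motion on $[0,\tau]$. Let $\Phi$ map bounded measurable paths to a separable Hilbert space $H$, and be $1$-Lipschitz for the $L^1$ norm. For every integer $p\ge1$ there is $S\subset H$ with
\[
|S|\le e^{5dp},\qquad \E\dist(\Phi(B),S)\le C_0\sqrt d\,\tau^{3/2}/p,
\]
where $C_0$ is universal.
\end{proposition}

Approximating the path itself would only give $p^{-1/2}$. The gain comes from cancellation in $H$ between errors made at different times.

\begin{proof}[Proof of Theorem~\ref{thm:dict}(i)]
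Write $\mu_t=\mu_t^v\in\cD_t$. For real $n\ge0$ let
\[
\cE(n)=\sup_{t\le T}\ \min_{S\subset\cD_t,\ |S|\le e^n}\ \E\min_{\nu\in S}\|\mu_t-\nu\|.
\]
We claim that there is a constant $A$ such that, for all $n\ge0$ and all integers $p\ge1$,
\begin{equation}\label{eq:rec}
\cE(n+Ap)\le\gamma\,\cE(n)+Ap^{-\alpha},\qquad\gamma=2^{-\alpha-1}.
\end{equation}
Fix $t>0$. Put $\tau=\min(t,p^{-2/d})$ and $s=t-\tau$, and let $\omega$ be as in \eqref{eq:flow}. Let $\hat\mu$ be the point nearest to $\mu_s$ in an optimal set at time $s$. It takes at most $e^n$ values, is independent of $\omega$, and satisfies $\E\|\mu_s-\hat\mu\|\le\cE(n)$. If $s=0$, then $\hat\mu=\mu_0$.

\emph{The new noise.} By \eqref{eq:lip}, Proposition~\ref{prop:bm} applies, after scaling, to $\Gamma(\hat\mu,\cdot)$ for each value of $\hat\mu$. This gives a random element $\hat\nu$ with at most $e^{n+5dp}$ values and
\[
\E\|\Gamma(\hat\mu,\omega)-\hat\nu\|\le C\tau^{3/2}/p\le Cp^{-\alpha}.
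\]

\emph{The old error.} Let $\rho=\Gamma(\mu_s,\omega)-\Gamma(\hat\mu,\omega)$, so that $\|\rho\|\le C\|\mu_s-\hat\mu\|\le C$. Let $P$ be the projection on frequencies $|\kappa|_\infty\le K$. Either $\rho=0$ or $\tau=p^{-2/d}$. Hence \eqref{eq:smooth} gives
\[
\|\rho-P\rho\|\le K^{-1}\|\rho\|_{L^2}\le\tfrac\gamma2\|\mu_s-\hat\mu\|
\]
for $K=\lceil Cp^{1/d}\rceil$ with $C$ large. The range of $P$ then has dimension at most $Cp$.

In this range, take a $\delta r$-net of the ball of radius $r$ for each $r=2^ip^{-\alpha}$, $i\ge0$, until $r$ exceeds the bound on $\|\rho\|$. For a fixed small $\delta$, the union of these nets has at most $e^{Cp}$ points. Its point $\hat\rho$ nearest to $P\rho$ satisfies
\[
\|P\rho-\hat\rho\|\le2\delta\|\rho\|+p^{-\alpha}\le\tfrac\gamma2\|\mu_s-\hat\mu\|+p^{-\alpha}.
\]

\emph{The translation.} Round $\omega_\tau$ modulo $\ZZ^d$ to a point $\hat w$ of a grid of mesh $p^{-\alpha}$. There are at most $Cp^{d\alpha}$ choices. Translations preserve $\|\cdot\|$, and $w\mapsto\sT_w\nu$ is $C$-Lipschitz for $\nu\in\cD_T$ by \eqref{eq:peyre}. So \eqref{eq:flow} yields
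\[
\E\|\mu_t-\sT_{\hat w}(\hat\nu+\hat\rho)\|\le\gamma\,\cE(n)+Cp^{-\alpha}.
\]
This approximation takes at most $e^{n+Cp}$ values. Projecting it on $\cD_t$ does not increase the error, which proves \eqref{eq:rec}.

Set $x_j=2^{j\alpha}\cE(A(2^j-1))$. Taking $p=2^j$ in \eqref{eq:rec} gives $x_{j+1}\le x_j/2+2^\alpha A$, so $(x_j)$ is bounded. Since $\cE$ is nonincreasing, $\cE(n)\le Cn^{-\alpha}$.

Finally, $\E\,\W(\mu_t,\mu_{t'})\le C|t-t'|^{1/2}$. Take the union of optimal sets of size at most $2^{n/2}$ over $\lceil n^{2\alpha}\rceil$ equally spaced times, and use \eqref{eq:peyre}. The union has at most $2^n$ points once $n$ exceeds a constant. For smaller $n$ the claim is trivial.
\end{proof}

Proposition~\ref{prop:bm} also gives a bound in the whole-space setting of \cite{DLZ}. The term $3/d$ is lost, but the dependence on $d$ is explicit and polynomial.

\begin{proposition}\label{prop:Rd}
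Let the state space be $\RR^d$, let $\sigma\ge0$, and let $\mu_0$ have a second moment. Assume only that $b$ is $L$-Lipschitz and $v$ is $V$-Lipschitz. For each $t\le T$ and each integer $p\ge1$, there is a set $S$ of measures with $\log|S|\le Cdp$ and $\E\,\W(\mu^v_t,S)\le C\sqrt d/p$. Here $C$ depends only on $T,\sigma_0,L,V$.
\end{proposition}

\subsection{The information gap}

An \emph{embedding of dimension $m$} is a $1$-Lipschitz map $\psi:\cP\to\RR^m$.

\medskip\noindent\textbf{Problem 2 (MFC through an embedding)} \textit{Minimize $J$ over the set $\VV^\psi_{V'}$ of controls $\tilde v(t,x,\psi(\mu))$, where $\tilde v$ is $V'$-Lipschitz and bounded by $V'$.}

\medskip
The loss is $\Gap(\psi,V')=\inf_{\VV^\psi_{V'}}J-\inf_{\VV_V}J$.

\begin{theorem}\label{thm:gap}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] There is a constant $V_*$, independent of $m$ and $k$, such that every problem has an embedding of dimension $m$ with
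\[
\Gap(\psi,V_*)\le Cm^{-\alpha}.
\]
It can be taken of the form $\psi(\mu)=\Phi_2(\int\Phi_1\,d\mu)$, with $\Phi_1$ a finite list of trigonometric functions.
\item[(ii)] Let $V'\ge1$ and $n=m\log(3V')$. There is a problem with $k\le Cn$ in which every embedding of dimension $m$ has $\Gap(\psi,V')\ge c\,\low(n)$.
\item[(iii)] Let $V'\ge1$ and $n=m\log(3mV')$. There is a problem with $k=1$ in which every embedding of dimension $m$ has $\Gap(\psi,V')\ge c\,n^{-1/2}\low(n)$.
\end{enumerate}
\end{theorem}

The form in (i) is that of the symmetric architecture in \cite{DLZ}. Moments and histograms chosen before the problem is known behave differently.

\begin{proposition}\label{prop:linear}
Let $\phi:\TT^d\to\RR^m$ be bounded and measurable, and let $V'\ge1$. There is a problem with $k=1$, a drift independent of the action, and $\inf_{\VV_V}J=0$, in which
\[
J(u)\ge c\,(mV'^2)^{-3/d}
\]
for every bounded measurable $u=\tilde v(t,x,\int\phi\,d\mu)$ that is $V'$-Lipschitz in $\mu$ on densities with values in $[1/2,2]$.
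\end{proposition}

\subsection{Training on $M$ populations of $N$ particles}

\noindent\textbf{Problem 3 (Empirical problem)} \textit{Draw $M$ independent populations. Population $j$ has a common noise $W^{0,j}$ and $N$ independent initial states and idiosyncratic noises. Its particles $X^{i,j}$, with actions $A^{i,j}$, follow the dynamics of Problem 1 with $\mu^v_t$ replaced by their empirical measure $\mu_t^{N,j,v}$. Minimize over $v\in\VV_V$
\[
J^{N,M}(v)=\frac1{MN}\sum_{j=1}^M\sum_{i=1}^N\Big[\int_0^Tf(t,X^{i,j}_t,A^{i,j}_t,\mu_t^{N,j,v})\,dt+g(X^{i,j}_T,\mu_T^{N,j,v})\Big].
\]}

\begin{theorem}\label{thm:train}
\begin{enumerate}
\item[(i)] For every problem, $N\ge1$ and $M\ge4$,
\[
\E\sup_{v\in\VV_V}|J^{N,M}(v)-J(v)|\le C_k\big(r_N+(\log M)^{-\alpha}\big),
\]
where $C_k$ may also depend on $k$. Hence any measurable choice of minimizer $\hat v$ of Problem 3 has $\E J(\hat v)-\inf_{\VV_V}J$ at most twice this bound.
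\item[(ii)] There is one problem, with $k=d+1$, in which for all $N\ge1$ and $M\ge C$ some minimizer $\hat v$ of Problem 3 satisfies
\[
\E J(\hat v)-\inf_{\VV_V}J=\E\big[J(\hat v)-J^{N,M}(\hat v)\big]\ge c\big(N^{-1/d}+\low(\log M)\big).
\]
\end{enumerate}
\end{theorem}

Since $\VV^\psi_{V_*}\subset\VV_{V_*}$, we may combine Theorem~\ref{thm:gap}(i) with Theorem~\ref{thm:train}(i) for $\VV_{V_*}$.

\begin{corollary}
Let $\hat v$ minimize $J^{N,M}$ up to $\epsilon$, jointly over embeddings $\psi$ of dimension $m$ and controls in $\VV^\psi_{V_*}$. Then
\[
\E J(\hat v)\le\inf_{\VV_V}J+\epsilon+C_k\big(m^{-\alpha}+r_N+(\log M)^{-\alpha}\big).
\]
\end{corollary}

Thus a learned embedding of dimension $m\asymp\log M$ already achieves the rate obtained with the full distribution.

\section{Method}\label{sec:method}

This section proves Theorems~\ref{thm:gap}(i) and~\ref{thm:train}(i). It uses a stability estimate (Lemma~\ref{lem:stab}) and Kirszbraun's theorem on $\cP$ (Lemma~\ref{lem:ext}).

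\medskip\noindent\textbf{Distribution embedding.} Costs are bounded, so we may assume that $m$ exceeds a constant. Choose $v\in\VV_V$ that is optimal up to $m^{-\alpha}$. Let $S$ be given by Theorem~\ref{thm:dict}(i) with $n=\lfloor cm\rfloor$. By \eqref{eq:peyre}, $\W$ is equivalent on $S$ to a Hilbert distance. For small $c$, the Johnson--Lindenstrauss lemma therefore gives $\psi_0:S\to\RR^m$ with
\[
C^{-1}\W(\mu,\nu)\le|\psi_0(\mu)-\psi_0(\nu)|\le\W(\mu,\nu).
\]
Extend $\psi_0$ to a $1$-Lipschitz map on $\cP$ by Lemma~\ref{lem:ext}.

Let $\varphi$ be a Fej\'er kernel of order so large that $\W(\mu*\varphi,\mu)\le m^{-\alpha}$ for all $\mu$. Define $\psi(\mu)=\psi_0(\mu*\varphi)$. Convolution does not increase $\W$, so $\psi$ is an embedding. It depends on finitely many Fourier coefficients, so it has the stated form.

\medskip\noindent\textbf{Control.} Set $\tilde v(t,x,\psi_0(\mu))=v(t,x,\mu)$ for $\mu\in S$. This function is $C$-Lipschitz on $[0,T]\times\TT^d\times\psi_0(S)$. Embed $\TT^d$ in $\RR^{2d}$ as a product of circles, extend $\tilde v$ by Kirszbraun's theorem, and project its values on the ball of radius $V$. The result is $V_*$-Lipschitz for a constant $V_*\ge V$.

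The control $u=\tilde v(t,x,\psi(\mu))$ belongs to $\VV^\psi_{V_*}$. Comparing with the nearest point of $S$ gives
\[
|u-v|(t,x,\mu)\le C\big(\W(\mu,S)+m^{-\alpha}\big).
\]
Lemma~\ref{lem:stab}(a) only evaluates this difference along the flow of $v$. Hence $|J(u)-J(v)|\le Cm^{-\alpha}$, which proves Theorem~\ref{thm:gap}(i). \qed

\medskip\noindent\textbf{Training.} The set $S$ depends on the control, and a trained control depends on the sample. To handle this we group the controls into finitely many deterministic classes.

Let $n=\lfloor\frac12\log_2M\rfloor$ and $\eps=n^{-\alpha}$. Rounding positions and weights gives an $\eps$-net of $\cP$ of log-cardinality at most $C\eps^{-d}\log(2/\eps)$. For each $v\in\VV_V$, move the set of Theorem~\ref{thm:dict}(i) into this net and call the result $S_v$. Then $\sup_t\E\,\W(\mu^v_t,S_v)\le C\eps$.

Fix a grid of mesh $\eps$ in $[0,T]\times\TT^d$. The \emph{label} of $v$ consists of $S_v$ and of the values $v(t,x,\mu)$, rounded to accuracy $\eps$, for $(t,x)$ in the grid and $\mu\in S_v$. Choose one control for each label that occurs. These controls form a set $\mathcal U$ with
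\[
\log|\mathcal U|\le C_k2^n\eps^{-d-2}\le C_k\sqrt M\,\eps^{-d-2}.
\]
If $v$ has the same label as $u\in\mathcal U$, then $|v-u|(t,x,\mu)\le C(\eps+\W(\mu,S_u))$ everywhere. Apply Lemma~\ref{lem:stab}(a) along the flows of $u$. For every realization of the sample,
\[
|J^{N,M}(v)-J(v)|\le|J^{N,M}(u)-J(u)|+C\eps+CD(u),\qquad
D(u)=\frac1M\sum_{j=1}^M\int_0^T\W(\mu_t^{N,j,u},S_u)\,dt .
\]
The right side depends only on $u$. By Lemma~\ref{lem:stab}(b), both $|\E J^{N,M}(u)-J(u)|$ and $\E D(u)$ are at most $C(r_N+\eps)$. Moreover, $J^{N,M}(u)$ and $D(u)$ are averages of $M$ independent bounded variables. By Hoeffding's inequality, their largest deviation from the mean over $\mathcal U$ has expectation at most
\[
C\sqrt{\log(2|\mathcal U|)/M}\le C_kM^{-1/4}\eps^{-(d+2)/2}\le C_k\eps .
\]
This proves Theorem~\ref{thm:train}(i). \qed

\section{Examples}\label{sec:ex}

All lower bounds use a drift that records the recent path of the common noise in the Fourier modes of the population.

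\medskip\noindent\textbf{A recording drift.} Let $K\ge2$ be an integer with $K^{-2}\le T/4$, and let $q=KR$. We choose an integer $R$, a set of frequencies $\cK\subset\{K,\dots,2K-1\}^d$, and a coloring $\mathrm{col}:\ZZ^d\to\cK$ in one of two ways.
\begin{itemize}
\item[(I)] $\cK=\{K,\dots,2K-1\}^d$, $\mathrm{col}(z)\equiv z\pmod K$, and $R=\lceil(K^d\ell(K^d))^{1/2}\rceil$.
\item[(II)] $\cK$ has one element and $R=1$.
\end{itemize}
In both cases $q\ge K|\cK|^{1/2}$. Put $\varrho=|\cK|^{1/2}q^{-3}$. Then $\varrho\asymp\low(K^d)$ in case (I), and $\varrho=K^{-3}$ in case (II).

Fix a smooth nonzero $\chi:\RR^d\to[0,1]$ supported in $[1/2,3/4]^d$, and a small constant $\eta\in(0,1]$. For $\kappa\in\cK$ define the periodic functions
\[
\zeta_\kappa(w)=\frac\eta q\sum_{\mathrm{col}(z)=\kappa}\chi(qw-z),\qquad
F_\kappa(x)=\sqrt2\,\frac\kappa{|\kappa|}\sin(2\pi\kappa\cdot x),\qquad e_\kappa=-\dv F_\kappa .
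\]
The $\zeta_\kappa$ have disjoint supports, and the $e_\kappa$ are orthonormal for $\|\cdot\|$. For $y$ in
\[
\cY=\big\{y\in[0,\infty)^\cK:\ |y|_1\le\eta/(2\pi^2\sigma^2qK^2)\big\},
\]
set
\[
\nu(t,y)=1+\frac{e^{-2\pi^2\sigma^2t}}{4d}\sum_{l=1}^d\cos(2\pi x_l)+\sum_{\kappa\in\cK}y_\kappa e_\kappa .
\]
For small $\eta$ this density lies in $[5/8,11/8]$. We take $\mu_0=\nu(0,0)$.

Let $\mu=\sT_w\nu(t,y)$ and $\mu'=\sT_{w'}\nu(t',y')$. The Fourier coefficient of $\mu$ at the $l$-th unit vector has phase $-2\pi w_l$ and modulus at least $c$. So $\dist_{\TT^d}(w,w')\le C\W(\mu,\mu')$. Translating back and using \eqref{eq:peyre} and orthogonality, we get
\begin{equation}\label{eq:inv}
\dist_{\TT^d}(w,w')+|y-y'|\le C\,\W(\mu,\mu').
\end{equation}
We may therefore define
\[
\beta\big(t,x,\sT_w\nu(t,y)\big)=\frac{\sum_\kappa\zeta_\kappa(w)F_\kappa(x-w)}{\nu(t,y)(x-w)} .
\]
The numerator is bounded by $C\eta/q$ and is $C\eta$-Lipschitz in $(x,w)$. The denominator is $C$-Lipschitz in $(t,x,w)$, and its Lipschitz constant in $y$ is at most $CK|\cK|^{1/2}\le Cq$. By \eqref{eq:inv}, $\beta$ is $C\eta$-Lipschitz in $(t,x,\mu)$. Extend it coordinatewise to $[0,T]\times\TT^d\times\cP$ and truncate. For small $\eta$, independent of $K$, the extension is $\frac12$-Lipschitz and bounded by $\frac12$.

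Let $w_t=\sigma_0W^0_t$ and
\[
y_{t,\kappa}=\int_0^te^{-2\pi^2\sigma^2|\kappa|^2(t-s)}\zeta_\kappa(w_s)\,ds .
\]
Then $y_t\in\cY$, and $\nu_t=\nu(t,y_t)$ solves
\[
\partial_t\nu_t=\tfrac{\sigma^2}2\Delta\nu_t-\dv\sum_\kappa\zeta_\kappa(w_t)F_\kappa .
\]
This is the Fokker--Planck equation of \eqref{eq:Y} with $\omega=w$. By uniqueness, the conditional law under the drift $\beta$ is exactly $\mu_t=\sT_{w_t}\nu(t,y_t)$.

The next lemma, proved in Appendix~\ref{app:B}, says that $y_t$ is spread over order $|\cK|$ directions.

\begin{lemma}\label{lem:anti}
Let $t\in[T/2,T]$. There are a $\sigma$-field $\cG$ for which $w_t$ is measurable, an event $\Omega_0\in\cG$ with $\PP(\Omega_0)\ge c$, and a $\cG$-measurable $y^0\in\cY$, such that $|y_t-y^0|\le\varrho$ and, on $\Omega_0$,
\begin{equation}\label{eq:ball}
\sup_{y'\in\RR^\cK}\PP\big(|y_t-y'|_1\le c_1|\cK|q^{-3}\,\big|\,\cG\big)\le e^{-c_1|\cK|}
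\end{equation}
for a constant $c_1>0$.
\end{lemma}

A union bound gives the following consequence.
\begin{itemize}
\item[$(*)$] Take any $\cG$-measurable list of at most $\frac12e^{c_1|\cK|}$ vectors. With probability at least $c$, every $y'$ in the list satisfies $|y_t-y'|_1>c_1|\cK|q^{-3}$, and hence $|y_t-y'|>c_1\varrho$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:dict}(ii)]
Use case (I) with $b=\beta$, where $K^d\asymp n$ and $2^n\le\frac12e^{c_1K^d}$. For each $\mu\in S$, choose $y'\in\cY$ minimizing $\W(\sT_{w_t}\nu(t,y'),\mu)$. By \eqref{eq:inv} and the triangle inequality, $|y_t-y'|\le C\W(\mu_t,\mu)$. Now $(*)$ gives $\E\,\W(\mu_t,S)\ge c\varrho$.
\end{proof}

By \eqref{eq:inv} and Lemma~\ref{lem:ext}, there are a constant $c_2>0$ and a $1$-Lipschitz map $G:\cP\to\RR^\cK$ with $|G|\le1$ and $G(\mu_t)=c_2y_t$.

\medskip\noindent\textbf{Example 1: Tracking the population.} We prove Theorem~\ref{thm:gap}(ii). In case (I), take $k=K^d$, $b=\beta$, $f=|a-G(\mu)|$ and $g=0$. The control $G$ has cost zero.

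Let $u\in\VV^\psi_{V'}$ and $t\in[T/2,T]$. Put $\hat y=c_2^{-1}\int\tilde v(t,x,\psi(\mu_t))\,dx$. Since $\mu_t\ge1/2$, the expected running cost at time $t$ is at least $c\,\E|\hat y-y_t|$.

By \eqref{eq:peyre}, $\psi(\mu_t)$ lies within $C\varrho$ of the $\cG$-measurable point $\psi(\sT_{w_t}\nu(t,y^0))$. Cover this ball by $(CV')^m$ balls of radius $c\varrho/V'$. Then $\hat y$ is within $c_1\varrho/2$ of a $\cG$-measurable list of $(CV')^m$ vectors. We can choose $K^d\asymp m\log(3V')$ so that $(*)$ applies. Integrating in time gives $J(u)\ge c\varrho$, as required.

For part (iii), the cubes $Q_\kappa=K^{-1}(\kappa+[0,1)^d)$, $\kappa\in\cK$, tile the torus. Replace $G$ by the scalar target that equals $c\,\chi(Kx-\kappa)\bar G_\kappa(\mu)$ for $x\in Q_\kappa$, where $\bar G_\kappa$ is $G_\kappa$ clipped to $[-1/K,1/K]$. This target is in $\VV_1$ for small $c$. The clipping is inactive along $\mu_t$, because $\eta$ is small.

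Let $\hat y_\kappa$ be the average of $u(t,\cdot,\mu_t)$ over $Q_\kappa$, divided by $cc_2\int\chi$. The expected running cost is at least $cK^{-d}\E|\hat y-y_t|_1$. Cover the same ball by $(CV'K^{d/2})^m$ balls of radius $cq^{-3}/V'$. Then $\hat y$ is within $\ell^1$-distance $c_1K^dq^{-3}/2$ of a $\cG$-measurable list of that size. With $K^d\asymp m\log(3mV')$, property $(*)$ gives $J(u)\ge cq^{-3}=cK^{-d/2}\varrho$. \qed

\medskip\noindent\textbf{Example 2: A mode missed by fixed statistics.} We prove Proposition~\ref{prop:linear}. Let $H$ be the span of the sines and cosines with frequencies in $\{K,\dots,2K-1\}^d$, with the norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection of $H$ whose kernel is $\{\rho\in H:\int\phi\rho=0\}$. Its trace is at most $m$. So for some frequency $\kappa$,
\[
\|\Pi\sT_we_\kappa\|\le\delta:=(m/K^d)^{1/2}\qquad\text{for all }w.
\]
Use case (II) with $\cK=\{\kappa\}$, and take $b=\beta$, $f=|a-G(\mu)|$ and $g=0$.

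Adding $h\sT_we_\kappa$ or $h\Pi\sT_we_\kappa$ to $\sT_w\nu(t,y)$ changes the statistics in the same way. For small $h$ both results are densities in $[1/2,2]$. Hence $y\mapsto u(t,x,\sT_w\nu(t,y))$ is $CV'\delta$-Lipschitz on the interval $\cY$, and
\[
|u(t,x,\mu_t)-u(t,x,\sT_{w_t}\nu(t,0))|\le CV'\delta K^{-3}.
\]
For $t\ge T/2$, the second value of $u$ is $\cG$-measurable. By \eqref{eq:ball} with $|\cK|=1$, its mean distance from $c_2y_t$ is at least $cK^{-3}$. Thus $J(u)\ge(c-CV'\delta)K^{-3}$. Taking $K^d$ to be a large constant times $mV'^2$, up to rounding, completes the proof. \qed

\medskip\noindent\textbf{Example 3: Memorizing the training populations.} We prove Theorem~\ref{thm:train}(ii). Take $k=d+1$, $b=(a_1,\dots,a_d)$, $f=|a_{d+1}|$, $g=0$, and $\mu_0$ as above. This problem does not depend on $N$ or $M$, and its value is zero.

Let $\beta$ be the drift used for Theorem~\ref{thm:dict}(ii), with $n=\lceil2\log_2M\rceil$. Let $\mathcal T$ be the set of all empirical measures visited by the training populations under $\beta$. The control
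\[
\hat v(t,x,\mu)=\big(\beta(t,x,\mu),\ \tfrac12\min\{1,\W(\mu,\mathcal T)\}\big)
\]
belongs to $\VV_1$ and has $J^{N,M}(\hat v)=0$. Since $\W$ is bounded,
\[
\E J(\hat v)\ge c\int_{T/2}^T\E\,\W(\mu_t,\mathcal T)\,dt,
\]
where $\mu_t$ is independent of $\mathcal T$.

Each element of $\mathcal T$ has at most $N$ atoms. Balls of radius $cN^{-1/d}$ around them carry at most half of the mass of $\mu_t$. So $\W(\mu_t,\mathcal T)\ge cN^{-1/d}$.

Next, keep only the measures at the times $iT/M$, $0\le i<M$. This gives a subset $\mathcal T'$ with at most $M^2$ elements. The oscillation in $\W$ of one population over one time step has eighth moment at most $CM^{-4}$, by the Jensen and Doob inequalities. So $\E\sup_{\mu\in\mathcal T}\W(\mu,\mathcal T')\le CM^{-1/4}$. Applying Theorem~\ref{thm:dict}(ii) conditionally on $\mathcal T'$ gives
\[
\E\,\W(\mu_t,\mathcal T)\ge c\,\low(\log M)-CM^{-1/4}.
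\]
The last term is absorbed for $M\ge C$. \qed

\section{Conclusion and limitations}\label{sec:concl}

\noindent\textbf{Conclusion.} Under the standing assumption, the distributions produced by a Brownian common noise form, on average, a much smaller set than the space of measures. Its size bounds both the embedding dimension and the logarithm of the number of training populations by $O(\eps^{-d/(d+3)})$. This supports the use of a narrow learned embedding. It also shows that a Lipschitz bound alone does not make polynomially many training populations sufficient, even for $d=1$.

\medskip\noindent\textbf{Limitations.} The upper and lower bounds differ by a logarithmic factor for $d=2$ and by a power for $d=1$. For a fixed action dimension we have not determined the exponent of the information gap: for $d\ge2$, Theorem~\ref{thm:gap} places it between $1+3/d$ and $3/2+3/d$. Theorem~\ref{thm:gap}(i) enlarges the Lipschitz bound from $V$ to $V_*$. Theorem~\ref{thm:train}(ii) concerns one particular minimizer, which gradient descent need not find. We do not bound network sizes or optimization time. Except in Proposition~\ref{prop:Rd}, we use the torus and the density bounds, and we do not track how constants depend on $d$.

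\section{Related work}\label{sec:rel}

The control classes, the training objective and both questions come from \cite{DLZ}, which builds on \cite{CL}. That paper compares the mean field and particle problems within a given class of controls, and does not estimate the effect of $m$ or $M$. Its rate $\delta_N$ bounds a squared distance; Example 3 shows that with Lipschitz costs the loss can be as large as the distance itself. Our $N$-term is the usual empirical rate. For the convergence of value functions in $N$, see \cite{CDJM,Munoz}.

Universal approximation on Wasserstein space is proved in \cite{PW}, and a neural approximation theorem for conditional laws is given in \cite{AHR}. The representation learning results of \cite{Makkar} assume that a finite game depends on the population through a low-dimensional statistic. Here an approximate statistic is derived from the dynamics. Overlearning in stochastic control is studied in \cite{RS,BCR}. We are not aware of earlier work that identifies the exponent $1+3/d$.

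Several tools are borrowed. Product quantization of Karhunen--Lo\`eve coefficients is taken from \cite{LP}. The link between quantization and the integration of Lipschitz functionals is developed in \cite{DMR}. In those works $2^n$ Brownian paths give accuracy of order $n^{-1/2}$. Proposition~\ref{prop:bm} adds a Poincar\'e inequality in each cell to reach $n^{-1}$ for Hilbert-valued functionals. Using parabolic smoothing to refine a covering step by step comes from the theory of attractors \cite{EMZ,CV}. Combining the Johnson--Lindenstrauss and Kirszbraun theorems to turn a covering into a Lipschitz encoder and decoder is due to \cite{CDPW}. Lemma~\ref{lem:ext} is a case of the extension theorem of \cite{LS}.

\begin{thebibliography}{99}\small
\bibitem{AHR} N. Agram, R. Hmioui, J. Rems. A cylindrical neural approximation theorem for conditional laws of McKean--Vlasov equations with common noise. arXiv:2608.08040.
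\bibitem{BCR} B. Baros, S. N. Cohen, C. Reisinger. Mean-field generalisation bounds for learning controls in stochastic environments. arXiv:2508.16001.
\bibitem{CD} R. Carmona, F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I, II}. Springer, 2018.
\bibitem{CL} R. Carmona, M. Lauri\`ere. Convergence analysis of machine learning algorithms for the numerical solution of mean field control and games II. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson, M. Martini. Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise. arXiv:2409.14053.
\bibitem{CV} V. Chepyzhov, M. Vishik. \emph{Attractors for Equations of Mathematical Physics}. AMS, 2002.
\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{DLZ} G. Dayan{\i}kl{\i}, M. Lauri\`ere, J. Zhang. Deep learning for population-dependent controls in mean field control problems with common noise. arXiv:2306.04788.
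\bibitem{DMR} S. Dereich, T. M\"uller-Gronbach, K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240.
\bibitem{Divol} V. Divol. A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv:2101.08126.
\bibitem{EMZ} M. Efendiev, A. Miranville, S. Zelik. Exponential attractors for a nonlinear reaction-diffusion system in $\RR^3$. \emph{C. R. Acad. Sci. Paris} 330, 2000.
\bibitem{JL} W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{LS} U. Lang, V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. \emph{Geom. Funct. Anal.} 7, 1997.
\bibitem{LP} H. Luschgy, G. Pag\`es. Functional quantization of Gaussian processes. \emph{J. Funct. Anal.} 196, 2002.
\bibitem{Makkar} A. Makkar, B. Unger, J. Kwon, M. Lauri\`ere, E. Vinitsky, Y. Efroni. Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928.
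\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.
\bibitem{Peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM COCV} 24, 2018. Corollary 3 and Theorem 5 in arXiv:1104.4631.
\bibitem{PW} H. Pham, X. Warin. Mean-field neural networks: learning mappings on Wasserstein space. \emph{Neural Networks} 168, 2023.
\bibitem{RS} A. M. Reppen, H. M. Soner. Deep empirical risk minimization in finance: looking into the future. \emph{Math. Finance} 33, 2023.
\end{thebibliography}

\appendix
\section{Proofs of auxiliary results for Sections~\ref{sec:main} and~\ref{sec:method}}\label{app:A}

\noindent\textbf{Proof of Proposition~\ref{prop:pde}.} Given $W$ and the flow $(\nu_r)$, the map $Y_0\mapsto Y_r$ is a bi-Lipschitz homeomorphism of the torus with Jacobian in $[e^{-d\Lambda r},e^{d\Lambda r}]$. Averaging over $W$ gives $\nu_r\in\cD_{s+r}$.

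Couple two initial states optimally and use the same $W$. Then $\Delta_r=(\E|Y_r-Y'_r|^2)^{1/2}$, computed on lifts to $\RR^d$, satisfies
\begin{equation}\label{eq:couple}
\Delta_r\le\W(\mu,\mu')+2\Lambda\int_0^r\big(\Delta_u+|\omega_u-\omega'_u|\big)\,du .
\end{equation}
Gr\"onwall's lemma and \eqref{eq:peyre} give \eqref{eq:lip}.

Now let $\omega'=\omega$, let $\rho_r=\nu_r-\nu'_r$, and write $\beta_r,\beta_r'$ for the two drift fields in \eqref{eq:Y}. With $P_r=e^{r\sigma^2\Delta/2}$,
\[
\rho_r=P_r\rho_0-\int_0^rP_{r-u}\dv\big(\beta_u\rho_u+(\beta_u-\beta'_u)\nu'_u\big)\,du .
\]
We have $\|\beta_u-\beta_u'\|_\infty\le C\|\rho_u\|\le C\|\rho_u\|_{L^2}$. Also $P_r$ maps $\dot H^{-1}$ to $L^2$ with norm at most $Cr^{-1/2}$. Hence
\[
\|\rho_r\|_{L^2}\le Cr^{-1/2}\|\rho_0\|+C\int_0^r(r-u)^{-1/2}\|\rho_u\|_{L^2}\,du .
\]
Substituting this inequality into itself once makes the kernel bounded. Gr\"onwall's lemma then gives \eqref{eq:smooth}. \qed

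\medskip\noindent\textbf{Proof of Proposition~\ref{prop:bm}.} The Karhunen--Lo\`eve expansion of the $l$-th coordinate is $B^l=\sum_{i\ge1}s_i\xi_{il}h_i$. Here the $h_i$ are orthonormal in $L^2[0,\tau]$, the $\xi_{il}$ are independent standard Gaussians, and $s_i=\tau/(\pi(i-\frac12))\le\tau/i$. Let $Q=(\lfloor p\xi_{il}/i\rfloor)_{i\le p,\,l\le d}$. We first show that
\begin{equation}\label{eq:var}
\E\big\|\Phi(B)-\E[\Phi(B)\mid Q]\big\|_H^2\le d\tau^3/p^2 .
\end{equation}

Replace the path by its averages over a fine partition of $[0,\tau]$, and mollify $\Phi$ in these finitely many variables. This preserves the Lipschitz constant and approximates $\Phi(B)$ in mean square. So we may assume that $\Phi$ is smooth, with
\[
D\Phi(\omega)h=\sum_l\int_0^\tau G_l(r)h^l(r)\,dr,\qquad\|G_l(r)\|_H\le1,
\]
where $G_l$ depends on $\omega$. Since $\partial_{\xi_{il}}\Phi=s_i\int G_lh_i$, Bessel's inequality gives
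\[
\sum_{i,l}s_i^{-2}\|\partial_{\xi_{il}}\Phi\|_H^2\le d\tau .
\]

Given $Q$, the $\xi_{il}$ remain independent, and each has Poincar\'e constant at most $(i/p)^2$. For $i>p$ this is the Gaussian Poincar\'e inequality. For $i\le p$, the conditional density $\varphi$ is unimodal on an interval of length $\lambda=i/p$. If $x_0$ is its mode, then for smooth $F$,
\[
\int|F(x)-F(x_0)|^2\varphi(x)\,dx\le\lambda\int\!\!\int_{[x_0,x]}|F'(y)|^2\varphi(y)\,dy\,dx\le\lambda^2\int|F'|^2\varphi .
\]
Apply the Efron--Stein inequality conditionally on $Q$, in each coordinate of $H$. The left side of \eqref{eq:var} is then at most $\sum_{i,l}(i/p)^2\E\|\partial_{\xi_{il}}\Phi\|_H^2$. Since $i\le\tau/s_i$, this proves \eqref{eq:var}.

Let $D=dp$. The cells of $Q$ are boxes in $\RR^D$ of diameter at most $\sqrt D$ and volume $(p!/p^p)^d\ge e^{-D}$. Those that meet the ball of radius $2\sqrt D$ lie in the ball of radius $3\sqrt D$, whose volume is at most $(3\sqrt{2\pi e})^D$. So there are at most $e^{4D}$ of them.

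Let $S$ consist of $\Phi(0)$ and the conditional means of $\Phi(B)$ on these cells. The other cells have total probability at most $e^{-D/2}$, by the Chernoff bound for the chi-square law. They contribute at most
\[
\big(\E\|B\|_{L^1}^2\big)^{1/2}e^{-D/4}\le\sqrt d\,\tau^{3/2}e^{-p/4}
\]
to the mean distance. Together with \eqref{eq:var}, this proves the proposition. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:Rd}.} Solve \eqref{eq:Y} on $[0,t]$ with fixed $(Y_0,W)$. By \eqref{eq:couple}, the map $\omega\mapsto Y_t$ is $2\Lambda e^{2\Lambda T}$-Lipschitz from $L^1$ to the Hilbert space of square-integrable functions of $(Y_0,W)$. Apply Proposition~\ref{prop:bm} to it.

Round $W^0_t$ to a $(\sqrt d/p)$-net of the ball of radius $p\sqrt d$, or to $0$ if it lies outside that ball. The net has at most $(1+2p^2)^d$ points, and the mean rounding error is at most $(1+T)\sqrt d/p$. Add $\sigma_0$ times the rounded value to the approximation of $Y_t$, and take laws. Taking the law is $1$-Lipschitz from $L^2$ to $\W$, so \eqref{eq:flow} gives the result. \qed

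\begin{lemma}[Stability]\label{lem:stab}
Let $u,v\in\VV_V$ and $\delta(t,\mu)=\sup_x|u-v|(t,x,\mu)$.
\begin{enumerate}
\item[(a)] We have $|J(u)-J(v)|\le C\,\E\int_0^T\delta(t,\mu^v_t)\,dt$. For every realization of the sample,
\[
|J^{N,M}(u)-J^{N,M}(v)|\le\frac CM\sum_j\int_0^T\delta(t,\mu_t^{N,j,v})\,dt .
\]
\item[(b)] With the same common noise, $\sup_t\E\,\W(\mu_t^{N,1,v},\mu^v_t)+|\E J^{N,M}(v)-J(v)|\le Cr_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the same initial state and noises under $u$ and $v$. Let $\Delta_t$ be the root mean square distance between the two states, given $W^0$. It dominates $\W(\mu_t^u,\mu_t^v)$. In the same norm, the actions differ by at most $2V\Delta_t+\delta(t,\mu^v_t)$. So $\Delta_t\le C\int_0^t(\Delta_s+\delta(s,\mu_s^v))\,ds$. Gr\"onwall's lemma and the Lipschitz bounds on $f,g$ give the first claim. For the second, take the root mean square over the particles of one population.

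(b) Couple the particles with $N$ solutions of the mean field equation that have the same initial states and noises. Given the common noise, these solutions are independent with law $\mu_t^v\in\cD_T$. Their empirical measure $\bar\mu_t$ therefore satisfies $\E\,\W(\bar\mu_t,\mu^v_t)\le Cr_N$. The root mean square distance between the two systems satisfies $\Delta_t\le C\int_0^t(\Delta_s+\W(\bar\mu_s,\mu_s^v))\,ds$, and we conclude as in (a).
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
A $1$-Lipschitz map $\psi$ from a subset of $\cP$ to $\RR^m$ has a $1$-Lipschitz extension to $\cP$.
\end{lemma}

\begin{proof}
By Zorn's lemma, it suffices to extend $\psi$ to one more point $\mu$. By compactness of balls in $\RR^m$, it suffices to meet the constraints from finitely many points $\mu_1,\dots,\mu_r$.

Gluing optimal couplings gives $X\sim\mu$ and $\RR^d$-valued $Z_i$ with $X+Z_i\sim\mu_i$ and $\|Z_i\|_{L^2}=\W(\mu,\mu_i)$. Since $\|Z_i-Z_j\|_{L^2}\ge\W(\mu_i,\mu_j)$, the map $Z_i\mapsto\psi(\mu_i)$ is $1$-Lipschitz. Extend it to $0\in L^2$ by Kirszbraun's theorem. The value at $0$ meets the constraints.
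\end{proof}

\section{Proof of Lemma~\ref{lem:anti}}\label{app:B}

Divide $[t-K^{-2},t]$ into $R^2$ slots of length $q^{-2}$. On each slot, after rescaling time to $[0,1]$, the process $qw$ is a Brownian motion with volatility $\sigma_0$. Call a slot \emph{good} if, for some $z\in\ZZ^d$, the path $qw$ stays in $z+(0,1)^d$ and has both endpoints in $z+[1/8,1/4]^d$. Its color is then $\mathrm{col}(z)$. All slots start at times at least $T/4$, when $w$ modulo $\ZZ^d$ has a density bounded below. So each slot is good with probability at least $c$.

For each color that occurs, select the last good slot of that color. Let $\cI$ be the set of selected slots.

\emph{Many slots are selected.} We claim that $\E|\cI|\ge c|\cK|$. This is immediate in case (II). In case (I), let $Z$ count the good slots, and let $Z_2$ count the ordered pairs of good slots of equal color, including the diagonal. Cauchy--Schwarz gives $Z^2\le|\cI|Z_2$, and then $(\E Z)^2\le\E|\cI|\,\E Z_2$.

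Suppose that two good slots at lag $l\ge1$ have the same color. Then the increment of $qw$ between their left endpoints, which has law $\mathcal N(0,\sigma_0^2lI)$, lies in $K\ZZ^d+[-1,1]^d$. This has probability at most $C(l^{-1/2}+K^{-1})^d$. Hence
\[
\E Z_2\le CR^2\Big(1+\sum_{l\le R^2}l^{-d/2}+R^2K^{-d}\Big)\le CR^2\ell(K^d).
\]
Since $\E Z\ge cR^2$, we get $\E|\cI|\ge cR^2/\ell(K^d)\ge cK^d$. In both cases $|\cI|\le|\cK|$. So for a small constant $c_3$, the event $\Omega_0=\{|\cI|\ge c_3|\cK|\}$ has probability at least $c$.

\emph{Conditional independence.} Let $\cG$ be generated by $\cI$ and the path outside the interiors of the selected slots. Given all slot endpoints, the pieces of the path are independent bridges, and whether a slot is good depends only on its own bridge. The set $\cI$ is determined by the endpoints and by which slots are good. Therefore, given $\cG$, the selected pieces are independent bridges, each conditioned to stay in its cell.

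A selected slot $i$ contributes only to the coordinate of $y_t$ indexed by its color $\kappa_i$, and these colors are distinct. Its contribution is
\[
\xi_i=\int_{\text{slot }i}e^{-2\pi^2\sigma^2|\kappa_i|^2(t-s)}\zeta_{\kappa_i}(w_s)\,ds\in[0,q^{-3}].
\]
Let $y^0$ be $y_t$ with these contributions removed. It is $\cG$-measurable, belongs to $\cY$, and satisfies $|y_t-y^0|\le\varrho$.

\emph{Each contribution fluctuates.} The exponential weight is at least $e^{-8\pi^2\sigma^2d}$. While staying in its cell, the bridge can avoid the support of $\chi$. It can also spend a fixed fraction of the slot in a ball where $\chi\ge c$. Each of these events contains a tube around a piecewise linear path. By the Cameron--Martin formula, their probabilities are bounded below uniformly over endpoints in $[1/8,1/4]^d$. Thus
\[
\PP(\xi_i=0\mid\cG)\ge c_4,\qquad\PP(\xi_i\ge c_4q^{-3}\mid\cG)\ge c_4
\]
for a constant $c_4>0$.

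Fix $y'$. The events $\{|y_{t,\kappa_i}-y'_{\kappa_i}|\ge c_4q^{-3}/2\}$, $i\in\cI$, are conditionally independent, and each has conditional probability at least $c_4$. By Hoeffding's inequality, more than $c_4|\cI|/2$ of them occur, except with conditional probability at most $e^{-c_4^2|\cI|/2}$. On $\Omega_0$ this gives \eqref{eq:ball} with $c_1=c_3c_4^2/4$. \qed

\end{document}
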